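# THE JOINT COMPLEXITY OF GRADIENT EVALUATIONS AND LINEAR OPTIMIZATION IN SMOOTH CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best accuracy attainable in smooth convex optimization with $N$ gradient evaluations and $Q$ calls to a linear optimization (LO) oracle. Let the feasible set have diameter $D$ and let the Frank–Wolfe curvature be at most $C$. Let the objective be smooth with respect to an unknown matrix whose eigenvalues are at most $L_1\ge L_2\ge\cdots$, with $L_i/L_{2i}$ bounded. We show that the dimension-free minimax error is, up to constant factors, $\min\{C/m,\ L_mD^2(1/m^2+1/Q)\}$, where $m=\min\{N,Q\}$. The upper bound comes from a new deterministic method, which replaces the Lipschitz constant $L_1$ by $L_m$ in both bounds of conditional gradient sliding. The lower bound holds for randomized methods and shows that skipping gradients has a price. Under a trace bound, $\epsilon^{-1/3}$ gradient evaluations suffice, and so do $\epsilon^{-1/2}$ LO calls, but the product of the two counts must be of order at least $1/\epsilon$. Moreover, no method combines the gradient complexity of sliding with the affine-invariant LO complexity of Frank–Wolfe.

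**Keywords:** convex programming, oracle complexity, conditional gradient method, gradient sliding, variable metric, inscribed ellipsoids

**AMS subject classification:** 90C25, 90C60, 90C06, 68Q17

## 1. Introduction.

The conditional gradient (CndG) method of Frank and Wolfe [6] is the prototype of projection-free methods for the convex programming problem

$$f^*:=\min_{x\in X}f(x).\tag{1.1}$$

Here $X\subset\mathbb R^n$ is a convex compact set of Euclidean diameter at most $D$, and $f:\mathbb R^n\to\mathbb R$ is convex and differentiable. The method uses a first-order (FO) oracle, which returns $(f(x),f'(x))$, and a linear optimization (LO) oracle, which returns a minimizer of $\langle p,\cdot\rangle$ over $X$. After $m$ calls to each oracle its error is at most $2C_f/(m+2)$ [9, Theorem 1], where

$$C_f:=\sup_{x,v\in X,\ \alpha\in(0,1]}\frac{2}{\alpha^2}\big[f(x+\alpha(v-x))-f(x)-\alpha\langle f'(x),v-x\rangle\big]$$

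is the affine-invariant curvature constant.

Lan and Zhou [14] showed that the two oracles need not be called equally often. If $f'$ is $L$-Lipschitz, their conditional gradient sliding (CGS) method reaches accuracy $\epsilon$ with $\mathcal O(\sqrt{LD^2/\epsilon})$ FO calls and $\mathcal O(LD^2/\epsilon)$ LO calls. Both bounds are optimal in terms of $L$ and $D$ [9, 13, 18], which suggests that gradients can be skipped at no cost.

However, $L$ describes only the worst direction of $f$, and this leaves two questions. The constant $C_f$ can be far smaller than $LD^2$, and then CGS has a worse LO bound than CndG. Is this loss necessary? Also, many objectives are strongly curved in only a few directions. Can both bounds of CGS then be improved, and can they still be optimal together? Later versions of CGS [16, 19, 21] (see also [3]) remove the need to know $L$ or weaken the smoothness assumption, but they still describe $f$ by a scalar smoothness constant.

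This paper answers these questions. We assume that

$$f(x')\le f(x)+\langle f'(x),x'-x\rangle+\tfrac12\langle H(x'-x),x'-x\rangle,\quad\forall x,x'\in\mathbb R^n,\tag{1.2}$$

for some **unknown** matrix $H\succeq0$ whose $i$-th largest eigenvalue is at most $L_i$. The numbers $L_1\ge L_2\ge\cdots>0$ are given. The choice $L_i\equiv L$ is the usual smoothness assumption. An average of $1$-smooth convex losses $\ell_j(\langle a_j,x\rangle)$ with $\|a_j\|\le1$ has $\operatorname{tr}H\le1$, so that one can take $L_i=1/i$.

Suppose also that $C_f\le C$ and that $L_i/L_{2i}$ is bounded. We prove that the dimension-free minimax error after $N$ FO calls and $Q$ LO calls is of order

$$\min\left\{\frac Cm,\ \ \frac{L_mD^2}{m^2}+\frac{L_mD^2}{Q}\right\},\qquad m:=\min\{N,Q\}.\tag{1.3}$$

There are three parts to this result. Firstly, we develop the variable metric sliding (VMS) method, which attains the second expression in (1.3). It needs no Hessians, and $f$ need not be quadratic or twice differentiable.

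Secondly, we prove a matching lower bound that couples the two oracles. It allows randomization and makes no linear span assumption.

Thirdly, we find that the separately optimal complexities are incompatible in general. For the average of losses above, with $D=1$, the orders of the bounds are as follows.

| Method | FO calls | LO calls |
|---|---|---|
| CndG | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| CGS | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ |
| VMS, any $a\in[1/3,1/2]$ | $\epsilon^{-a}$ | $\epsilon^{-(1-a)}$ |

The last row is the entire Pareto frontier. When $L_i\equiv L$, the frontier has at most two points, those of CndG and CGS. Hence the LO loss of CGS relative to CndG is unavoidable.

Eigenvalue decay has long been known to speed up the conjugate gradient method [2]. Liu et al. [15] obtain cube-root gradient complexities for unconstrained quadratics under a trace bound, and also treat functions with Lipschitz Hessians. Learning curvature from rejected steps appears in [10, 11]. These works do not study the LO oracle. Dimension-dependent bounds that are logarithmic in $1/\epsilon$ are available through cutting planes with certificates [17], and for linear oracles in [24]. The lower bounds in [7, 8, 9, 13, 20] each constrain a single count. To our knowledge, both the upper and the lower bound in (1.3) are new.

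Section 2 presents the VMS method and Section 3 proves the lower bound. Section 4 combines them, and Section 5 discusses the limits of the results.

**1.1. Notation and terminology.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2:=\langle Mx,x\rangle$, $t_+:=\max\{t,0\}$ and $\ln_+t:=(\ln t)_+$. We fix an optimal solution $x^*$ of (1.1). An $\epsilon$-solution is a point $\bar x\in X$ with $f(\bar x)-f^*\le\epsilon$. For $\mu>0$ let

$$d_1(\mu):=\sum_{i\ge1}\ln_+(L_i/\mu),\qquad d_2(\mu):=\sum_{i\ge1}\ln_+^2(L_i/\mu).$$

Up to logarithms, these count the $L_i$ that exceed $\mu$.

For integers $N,Q\ge1$, an *$(N,Q)$-method* receives $x_0\in X$, $D$, $C\in(0,\infty]$ and $\{L_i\}$. It may be randomized, and it makes at most $N$ FO calls and $Q$ LO calls in any adaptive order. Its LO queries are arbitrary. Its FO queries lie within distance $RD$ of $x_0$, where $R\ge3$ is any fixed number. None of our complexity bounds depends on $R$.

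We denote by $\epsilon^*(N,Q)$ the infimum of all $\epsilon$ with the following property: in every dimension, some $(N,Q)$-method returns an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying (1.2) and $C_f\le C$.

## 2. The variable metric sliding method.

In Subsection 2.1 we construct a procedure that halves a bound on the optimality gap. In Subsection 2.2 we restart it to solve (1.1).

### 2.1. The gap halving procedure.

The procedure uses a regularized center of a polyhedron. For $W\succ0$ let $E(p,W):=\{p+W^{1/2}u:\|u\|\le1\}$. This ellipsoid lies in the half-space $\{q:\langle a,q\rangle+b\ge0\}$ exactly when $\langle a,p\rangle+b\ge\|a\|_W$. For a polyhedron $V$, a matrix $\Sigma\succ0$ and a point $o$, define

$$\beta_{V,\Sigma}(p):=\min_{W\succ0}\big\{\operatorname{tr}(\Sigma^{-1}W)-n-\ln\det(\Sigma^{-1}W):\ E(p,W)\subseteq V\big\},\tag{2.1}$$

$$J(V,\Sigma,o):=\min_p\big\{\|p-o\|_{\Sigma^{-1}}^2+\beta_{V,\Sigma}(p)\big\}.\tag{2.2}$$

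Both quantities are nonnegative, and a minimum over an empty set is $+\infty$. Finite minima are attained because the sublevel sets are compact. We call the minimizer in (2.2) the *center*.

This is a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [22]. The same objective and constraints occur in confidence-weighted learning [5].

---

**Algorithm 1** The procedure $\mathrm{Halve}(y_0,\Delta,r,B)$

**Input:** $y_0\in X$, $\Delta>0$, and numbers $1\le r\le B\le r^2$. Set

$$\mu=\frac{B\Delta}{D^2},\quad\gamma=\frac rB,\quad\eta=\frac{\gamma\Delta}9,\quad\omega=\frac{\Delta}{18r},\quad\tau=\frac{\Delta}{10^4B},\quad\sigma^2=\frac{D^2}{54r},\tag{2.3}$$

and initialize $M=6\mu I$, $U=\mathbb R^n$, $y=y_0$.

1. *(New stage.)* Set $x=y$, $Z=0$, $V=\mathbb R^n$ and $\mathcal A=\mathcal E=\{y\}$.

2. *(Serious step.)* If some convex combination $\bar y=\sum_{u\in\mathcal E}\alpha_uu$ lies in $\operatorname{Conv}\mathcal A$ and satisfies $\sum_u\alpha_uf(u)\le f(y)-\eta$, set $y=\bar y$ and go to step 1.

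3. If $J(U,\sigma^2I,y_0)>56r$, **return** $y$. Otherwise let $c$ be the corresponding center.

4. Let $p$ attain the maximum in
$$\Phi:=\max_q\big\{G(q)-\tfrac12\|q-f'(x)\|_{M^{-1}}^2\big\},\tag{2.4}$$
where $G(q):=f(x)-f(y)-\langle q,x-y\rangle-\tau\beta_{V,2\tau M}(q)$. If $\Phi>Z-\omega$, go to step 5. Otherwise set
$$x^+=x+\frac{\omega}{Z-\Phi}M^{-1}(p-f'(x)).$$
If $\mathrm{Test}(x,x^+)$ passes, make a *move*: set $x=x^+$ and $Z=Z-\omega$, and add $x$ to $\mathcal E$. Whether or not it passes, go to step 2.

5. Set $z=y+\gamma(c-y)$. Let $z^+$ minimize $\langle f'(z)-f'(x),u\rangle$ subject to $\|u-z\|_M^2\le\eta$, with $z^+=z$ if $f'(z)=f'(x)$. If $\mathrm{Test}(z,z^+)$ fails, go to step 2.

6. Call the LO oracle to get $v\in\operatorname{Argmin}_{u\in X}\langle p,u\rangle$, and set $w=y+\gamma(v-y)$.
   - *(Dual cut.)* If $f(z^+)+\langle p,w-z^+\rangle\le f(y)-2\eta$, add $w$ to $\mathcal A$ and $z^+$ to $\mathcal E$, and intersect $V$ with $\{q:f(z^+)+\langle q,w-z^+\rangle\ge f(y)-2\eta\}$.
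   - *(Primal cut.)* Otherwise intersect $U$ with $\{u:\langle f'(z)-p,u-c\rangle\le0\}$, or set $U=\emptyset$ if $f'(z)=p$.

   Go to step 2.

**procedure** $\mathrm{Test}(u,u')$. Let $g=f'(u')-f'(u)$ and $\nu=\langle g,u'-u\rangle$. If $\nu\le\frac12\|u'-u\|_M^2$, the test *passes*. Otherwise it *fails*, and $M$ is replaced by $M+6gg^T/\nu$.

---

Three comments may help in reading the algorithm. Firstly, $y$ is always a convex combination of $y_0$ and answers of the LO oracle. The point $c$ is a guess for $x^*$, and $z$ is the usual extrapolation point of an accelerated method. Acceleration comes from an alternative between descent and progress toward $x^*$, as in linear coupling [1]. The auxiliary point $x$ checks the metric $M$ at short intervals, so that a failed test wastes few LO calls.

Secondly, we call a serious step, a move, a failed test or a primal cut an *event*. Between two events only dual cuts occur, and $x$, $z$ and $z^+$ do not change. Oracle answers are stored, so the same gradients serve all these LO calls. This is the sliding.

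Thirdly, step 2 is a linear program, and steps 3 and 4 are convex log-determinant programs in the variables $(p,W^{1/2})$. They involve only stored data, and we assume that they are solved exactly.

We begin the analysis with two technical results. The first bounds the cost of learning the metric, by a determinant argument familiar from online learning [4].

**Lemma 2.1.** *If $\mathrm{Test}(u,u')$ passes, then*

$$f(u')\le f(u)+\langle f'(u),u'-u\rangle+\tfrac12\|u'-u\|_M^2.\tag{2.5}$$

*At most $d_1(\mu)/\ln2$ tests fail, and $\ln\det(M/(6\mu))\le2d_1(\mu)$ throughout.*

*Proof.* By convexity, $f(u')-f(u)\le\langle f'(u),u'-u\rangle+\nu$, which gives (2.5).

Let $\bar H$ be obtained from $H$ by raising the eigenvalues below $\mu$ to $\mu$. Then (1.2) holds with $\bar H$, and $\det(\bar H/\mu)\le e^{d_1(\mu)}$. Cocoercivity of the gradient [18, Theorem 2.1.5], in the norm $\|\cdot\|_{\bar H}$, states that $\|g\|^2_{\bar H^{-1}}\le\nu$. Hence, at a failed test, $a:=g/\sqrt\nu$ satisfies $\|a\|_{\bar H^{-1}}\le1$.

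Write $M=6K$. At a failure we have $\langle a,u'-u\rangle^2=\nu>3\|u'-u\|_K^2$, so $\|a\|^2_{K^{-1}}>3$. The update $K\leftarrow K+aa^T$ therefore multiplies $\det K$ by more than $4$. Let the columns of $Y$ be the vectors $a$ of the first $j$ failures. Since $K\preceq\bar H+YY^T$, Hadamard's inequality gives

$$4^j\le\det(K/\mu)\le\det(\bar H/\mu)\det(I+Y^T\bar H^{-1}Y)\le e^{d_1(\mu)}2^j.$$

Thus $2^j\le e^{d_1(\mu)}$, and both claims follow. ∎

The second result shows that a cut through the center makes an amount of progress that does not depend on the dimension. Its part c) adapts the volume argument of [12, 22].

**Lemma 2.2.**

*a) $\beta_{V,\Sigma}(p)$ is convex in $p$. It does not decrease when $V$ shrinks or when $\Sigma$ increases in the semidefinite order.*

*b) If $E(p,W)\subseteq V$ and $W\preceq\Sigma$, then $\beta_{V,\Sigma}(p)\le\ln\det(W^{-1}\Sigma)$.*

*c) If $V'\subseteq V$ is a polyhedron whose interior does not contain the center in (2.2), then $J(V',\Sigma,o)\ge J(V,\Sigma,o)+1/5$.*

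*Proof.* Consider two ellipsoids $E(p_0,W_0)$ and $E(p_1,W_1)$ in $V$. Write $W_1=AA^T$ and $W_0=A\operatorname{diag}(s_i^2)A^T$ with $s_i>0$. For $\theta\in[0,1]$ put

$$p_\theta=(1-\theta)p_0+\theta p_1,\qquad W_\theta=A\operatorname{diag}\big([(1-\theta)s_i+\theta]^2\big)A^T.$$

The triangle inequality gives $\|a\|_{W_\theta}\le(1-\theta)\|a\|_{W_0}+\theta\|a\|_{W_1}$, so $E(p_\theta,W_\theta)\subseteq V$. Moreover, $W_\theta\preceq(1-\theta)W_0+\theta W_1$, and $\ln\det W_\theta$ is concave in $\theta$. This proves convexity.

Monotonicity in $V$ is clear. The objective in (2.1) equals $\sum_i\varphi(t_i)$, where the $t_i$ are the eigenvalues of $\Sigma^{-1}W$ and $\varphi(t)=t-1-\ln t$. Replacing each $t_i$ by $\min\{t_i,1\}$ shrinks $W$ and so preserves feasibility. If $\Sigma'\succeq\Sigma$, the ordered eigenvalues of $(\Sigma')^{-1}W$ satisfy $t_i'\le t_i$, and hence $\varphi(\min\{t_i,1\})\le\varphi(t_i')$. This completes part a). Part b) follows from $\operatorname{tr}(\Sigma^{-1}W)\le n$.

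For part c), denote the two values by $J$ and $J'$, and assume $J'<\infty$. Let $(p_0,W_0)$ and $(p_1,W_1)$ be optimal for $V$ and $V'$, respectively. Since $2\ln(9/8)>1/5$, it suffices to find a pair feasible for $V$ whose objective value is at most $(J+J')/2-\ln(9/8)$.

If some $s_i\ge2$, the pair $(p_{1/2},W_{1/2})$ has this property, because

$$\ln\det W_{1/2}-\tfrac12\ln\det(W_0W_1)=\sum_i\ln\frac{(1+s_i)^2}{4s_i}\ge\ln\frac98.$$

Otherwise put $e=p_1-p_0$, $\bar W=A\operatorname{diag}(s_i)A^T$ and $W=\bar W+ee^T/4$. Take a constraint of $V$ with normal $a$ and with slacks $b_0,b_1$ at $p_0,p_1$. By the Cauchy–Schwarz inequality,

$$\|a\|_W^2\le\|a\|_{W_0}\|a\|_{W_1}+\tfrac14(b_1-b_0)^2\le\tfrac14(b_0+b_1)^2,$$

so $E(p_{1/2},W)\subseteq V$. We have $\bar W\preceq(W_0+W_1)/2$ and

$$\|p_{1/2}-o\|_{\Sigma^{-1}}^2+\tfrac14\|e\|_{\Sigma^{-1}}^2=\tfrac12\|p_0-o\|_{\Sigma^{-1}}^2+\tfrac12\|p_1-o\|_{\Sigma^{-1}}^2.$$

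Hence the sum of the quadratic and trace terms at $(p_{1/2},W)$ is at most its average over the two optimal pairs.

Finally, $p_0$ is not interior to $E(p_1,W_1)$, so $\|e\|_{W_1^{-1}}\ge1$. Since $\bar W\preceq2W_1$, we obtain

$$\ln\det W=\ln\det\bar W+\ln\big(1+\tfrac14\|e\|^2_{\bar W^{-1}}\big)\ge\tfrac12\ln\det(W_0W_1)+\ln\tfrac98.\qquad∎$$

For the rest of this subsection we assume that

$$f(y_0)-f^*\le\Delta\quad\text{and}\quad d_1(\mu)\le r.\tag{2.6}$$

By (2.3) and Lemma 2.1, we then have

$$\tfrac1r\le\gamma\le1,\quad2\omega\le\eta,\quad\frac{\eta}{6\mu}=\gamma^2\sigma^2,\quad M\succeq6\mu I,\quad\ln\det\frac{M}{6\mu}\le2r.\tag{2.7}$$

The next lemma is the key to the LO count. It shows that the progress recorded in $Z$ survives changes of both $M$ and $c$.

**Lemma 2.3.** *Whenever step 4 is reached, $V$ has nonempty interior, $\sup_qG(q)\le Z$, and*

$$Z\ge-2\eta,\qquad\tfrac12\|p-f'(x)\|_{M^{-1}}^2\le Z-\Phi.\tag{2.8}$$

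*Proof.* Consider the linear program of minimizing $\sum_u\alpha_uf(u)$ over the convex combinations of $\mathcal E$ that lie in $\operatorname{Conv}\mathcal A$. It is feasible because $y\in\mathcal A\cap\mathcal E$. Its value exceeds $f(y)-\eta$ because no serious step was made. By duality there is a vector $\bar p$ such that

$$f(u)+\langle\bar p,w-u\rangle\ge f(y)-\eta,\quad\forall u\in\mathcal E,\ w\in\mathcal A.\tag{2.9}$$

In particular, $\bar p$ satisfies every constraint of $V$ with slack at least $\eta$.

When such a constraint was created, step 3 ensured that $\|c-y_0\|^2\le56r\sigma^2$. Together with (2.7) this gives

$$\|c-y_0\|\le1.02D,\qquad\|z^+-z\|\le\gamma\sigma\le0.14\gamma D.\tag{2.10}$$

Its normal $w-z^+=\gamma(v-c)+z-z^+$ thus has norm at most $3\gamma D$. Since $3\gamma D\sqrt{12\tau\mu}=0.03\sqrt{12}\,\gamma\Delta\le\eta$, we have $E(\bar p,12\tau\mu I)\subseteq V$. Lemma 2.2.b) and (2.7) give $\beta_{V,2\tau M}(\bar p)\le2r$. Using (2.9) with $u=x$ and $w=y$, we get

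$$G(\bar p)\ge-\eta-2r\tau\ge-2\eta.\tag{2.11}$$

We now prove $\sup G\le Z$ by induction. It holds at the start of a stage, since $\beta\ge0$. By Lemma 2.2.a), dual cuts and failed tests can only decrease $G$. Primal cuts do not affect it.

Consider a move, and put $e=M^{-1}(p-f'(x))$ and $t=\omega/(Z-\Phi)\in(0,1]$. As $G$ is concave, the optimality of $p$ in (2.4) gives $G(q)\le G(p)+\langle q-p,e\rangle$ for all $q$. By (2.5), the function $G^+$ after the move satisfies

$$\begin{aligned}G^+(q)&\le G(q)+t\langle f'(x)-q,e\rangle+\tfrac{t^2}2\|e\|_M^2\\&\le(1-t)Z+t\big[G(p)+\langle f'(x)-p,e\rangle+\tfrac12\|e\|_M^2\big]\\&=(1-t)Z+t\Phi=Z-\omega.\end{aligned}$$

This completes the induction. The two inequalities in (2.8) now follow from (2.11) and (2.4), respectively. ∎

We can now establish the main properties of Algorithm 1.

**Theorem 2.4.** *Suppose that (2.6) holds.*

*a) Algorithm 1 terminates after $\mathcal O(r)$ FO calls and $\mathcal O(B)$ LO calls.*

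*b) Its output $y\in X$ satisfies $f(y)-f^*\le\Delta/2$.*

*c) All its FO queries lie within distance $2D$ of $y_0$.*

*Proof.* We start with part a), and count the four kinds of events.

- By Jensen's inequality, a serious step decreases $f(y)$ by at least $\eta$. There are thus at most $\Delta/\eta=9/\gamma\le9r$ serious steps, and at most $10/\gamma$ stages.
- By (2.8), a stage has at most $2\eta/\omega+1\le5\gamma r$ moves. There are thus at most $50r$ moves.
- By Lemma 2.1, at most $2r$ tests fail.
- By Lemma 2.2.c), a primal cut increases $J(U,\sigma^2I,y_0)$ by at least $1/5$. By step 3 there are at most $280r+1$ primal cuts.

Hence the events divide the run into $\mathcal O(r)$ intervals. Within an interval, $y,x,c,M$ and $Z$ are fixed, and the FO oracle is needed only at $x,x^+,z$ and $z^+$. This gives the FO bound.

Completing the square in (2.4) shows that within an interval

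$$\Phi=\text{const}-\tau J\big(V,\,2\tau M,\,f'(x)-M(x-y)\big),$$

and that $p$ is the corresponding center. A dual cut with $w=z^+$ is followed at once by a serious step. Any other dual cut removes $p$ from the interior of $V$, and so decreases $\Phi$ by at least $\tau/5$. The LO oracle is called only when $Z-\omega<\Phi\le Z$. An interval therefore contains at most $5\omega/\tau+1=\mathcal O(B/r)$ LO calls, and part a) follows.

To prove part b), suppose that the output has $f(y)-f^*>\Delta/2$. Since $f(y)$ never increases, this inequality holds throughout the run. Consider a primal cut, and put

$$h=f'(z)-p,\qquad z^*=y+\gamma(x^*-y).$$

By convexity, $f(z^*)\le f(y)-\gamma\Delta/2=f(y)-9\eta/2$. By the choice of $v$, we have $\langle p,w\rangle\le\langle p,z^*\rangle$. Combining these facts with (2.5) and with $f(z)\le f(z^*)+\langle f'(z),z-z^*\rangle$, we obtain

$$f(z^+)+\langle p,w-z^+\rangle\le f(y)-4\eta+\langle h,z^+-z\rangle+\gamma\langle h,c-x^*\rangle.\tag{2.12}$$

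Since step 5 was reached, (2.8) gives $\|p-f'(x)\|^2_{M^{-1}}\le2\omega\le\eta$. The definition of $z^+$ then implies

$$\langle h,z^+-z\rangle\le-\sqrt\eta\,\|f'(z)-f'(x)\|_{M^{-1}}+\eta\le-\sqrt\eta\,\|h\|_{M^{-1}}+2\eta.$$

At a primal cut, the left side of (2.12) exceeds $f(y)-2\eta$. Consequently,

$$\langle h,c-x^*\rangle>\frac{\sqrt\eta}{\gamma}\|h\|_{M^{-1}}.$$

Thus $h\ne0$, and the new half-space contains $E(x^*,\eta\gamma^{-2}M^{-1})$. This ellipsoid shrinks when $M$ grows, so it lies in $U$ at all times. By Lemma 2.2.b) and (2.7),

$$J(U,\sigma^2I,y_0)\le\frac{D^2}{\sigma^2}+\ln\det\frac M{6\mu}\le56r.$$

The algorithm could then never return, which contradicts part a).

For part c), the bounds (2.10) cover $z$ and $z^+$. In step 4, (2.8) gives $\|x^+-x\|_M^2\le2\omega^2/(Z-\Phi)\le2\omega$, so $\|x^+-x\|\le D/\sqrt{54rB}$. Since $Z\ge-2\eta$, the point $x^+$ is reached from $y$ in at most $4\gamma r+1\le5r$ such steps. Hence $\|x^+-y\|\le D$. ∎

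### 2.2. Smooth convex optimization.

We now restart Algorithm 1. The early phases use a larger eigenvalue threshold, which keeps their total cost small.

---

**Algorithm 2** The variable metric sliding (VMS) method

**Input:** $x_0\in X$, accuracy $\epsilon>0$, and a threshold $\lambda>0$ with $d_2(\lambda)<\infty$.

Compute $y\in\operatorname{Argmin}_{u\in X}\langle f'(x_0),u\rangle$. Let $S\ge0$ be the least integer with $2^S\epsilon\ge L_1D^2/2$.

**for** $s=S,S-1,\dots,1$, set

$$b_s=2^{-s/2}\lambda D^2/\epsilon,\qquad r_s=\max\{1,\,d_1(2^{s/2}\lambda),\,\sqrt{b_s}\},\qquad B_s=\max\{r_s,b_s\},$$

and replace $y$ by $\mathrm{Halve}(y,2^s\epsilon,r_s,B_s)$.

**Output:** $y$.

---

**Theorem 2.5.** *The VMS method returns an $\epsilon$-solution of (1.1). Its numbers of FO and LO calls are bounded, respectively, by*

$$\mathcal O\left(1+d_2(\lambda)+\sqrt{\frac{\lambda D^2}\epsilon}\right)\quad\text{and}\quad\mathcal O\left(1+d_2(\lambda)+\frac{\lambda D^2}\epsilon\right),\tag{2.13}$$

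*with absolute constants. All FO queries lie within distance $3D$ of $x_0$.*

*Proof.* By (1.2) and convexity, the initial $y$ satisfies $f(y)-f^*\le L_1D^2/2$. In phase $s$ we have $1\le r_s\le B_s\le r_s^2$. The parameter $\mu=2^s\epsilon B_s/D^2$ is at least $2^{s/2}\lambda$, so $d_1(\mu)\le r_s$. Theorem 2.4 thus applies inductively, and it remains to bound $\sum_sr_s$ and $\sum_sB_s$.

The sums of $\sqrt{b_s}$ and $b_s$ are geometric. Comparison with an integral gives

$$\sum_{s\ge1}d_1(2^{s/2}\lambda)=\sum_i\sum_{s\ge1}\Big(\ln\frac{L_i}\lambda-\frac{s\ln2}2\Big)_+\le\frac{d_2(\lambda)}{\ln2}.$$

Finally, $S\ln2\le\ln_+(L_1/\lambda)+\ln_+(\lambda D^2/\epsilon)$, which is absorbed by either bound in (2.13). ∎

With $\lambda=L_1$ we have $d_2(\lambda)=0$ and recover the bounds of CGS. Smaller thresholds give the following improvement. We call $\{L_i\}$ *$\vartheta$-regular* if $L_i\le\vartheta L_{2i}$ for all $i$. For example, $L_i=Li^{-\alpha}$ is $2^\alpha$-regular for every $\alpha\ge0$.

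**Corollary 2.6.** *Let $\{L_i\}$ be $\vartheta$-regular. For every integer $k\ge1$, the VMS method with $\lambda=L_k$ makes $\mathcal O(k+\sqrt{L_kD^2/\epsilon})$ FO calls and $\mathcal O(k+L_kD^2/\epsilon)$ LO calls. The constants depend only on $\vartheta$.*

*Proof.* For $i<k$ we have $L_i/L_k\le\vartheta^{1+\log_2(k/i)}$. Hence $d_2(L_k)\le\ln^2\vartheta\sum_{i<k}(1+\log_2(k/i))^2=\mathcal O(k\ln^2\vartheta)$. ∎

**Remark 1.** The numbers $L_i$ need not be known if one accepts a logarithmic overhead. Fix $r$ and $B$, start from the bound $\Delta=\max_{u\in X}\langle f'(x_0),x_0-u\rangle$, and halve $\Delta$ repeatedly. Stop if $\ln\det(M/(6\mu))$ exceeds $2r$. The proof of Theorem 2.4 applies until then, because this determinant also bounds the number of failed tests. By Lemma 2.1, stopping implies $d_1(B\Delta/D^2)>r$. Thus the gap falls below $\lambda D^2/B$ for every $\lambda$ with $d_1(\lambda)\le r$, at a cost of $\mathcal O(r)$ FO calls and $\mathcal O(B)$ LO calls per halving.

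## 3. Lower complexity bounds.

In this section we show that the dependence on the two budgets cannot be improved. In the main construction, the vertices of a simplex are grouped into hidden blocks, and a good solution must use many blocks. A method can leave a block either by exhausting it with LO calls or by spending one gradient on it.

A second construction is based on Nesterov's tridiagonal quadratic [18]. We handle randomization by random rotations and flat regions, as in [23], together with a small rounding of the vertices that controls the LO oracle.

**Theorem 3.1.** *Let $m=\min\{N,Q\}$. There is a dimension $n$, polynomial in $N$, $Q$ and $R$, with the following property. For every $(N,Q)$-method there is an instance satisfying (1.2) and $C_f\le C$ on which, with probability at least $3/4$, the output $\bar x$ is infeasible or satisfies*

$$f(\bar x)-f^*\ge\frac1{4800}\min\left\{\frac Cm,\ L_{12m}D^2\Big(\frac1{m^2}+\frac1Q\Big)\right\}.\tag{3.1}$$

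*Proof.* We first describe the instances. Let $k=12m$ and $P=kT$, with $T$ specified below. Divide $\{1,\dots,P\}$ into $k$ consecutive blocks of length $T$. Let $\xi_1,\dots,\xi_P$ be a uniformly random orthonormal system in $\mathbb R^n$.

- *Type A.* Let $T=\lceil Q/m\rceil$ and $w_s=\xi_s$, and let $h_j$ be the sum of the $\xi_s$ in block $j$. Put $D_0=2$ and $\Lambda_0=T$.
- *Type B, used only if $N\le Q$.* Let $T=1$, $w_s=\xi_1+\dots+\xi_s$ and $h_j=\xi_j-\xi_{j+1}$, where $\xi_{k+1}=0$. Put $D_0=2\sqrt k$ and $\Lambda_0=4$.

In both types, $\langle h_j,w_s\rangle$ equals $1$ if $s$ is in block $j$ and $0$ otherwise. Also $\|\sum_jh_jh_j^T\|\le\Lambda_0\le P$. Set

$$\delta=\frac1{48RP^{3/2}},\qquad\rho_s=3\delta(P-s),\qquad\kappa=\min\Big\{\frac C4,\ \frac{L_kD^2}{\Lambda_0D_0^2}\Big\}.$$

Let $X$ be the convex hull of the balls with centers $w_s$ and radii $\rho_s$. Let $x_0=w_1$ and

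$$f(x)=\frac\kappa2\sum_{j=1}^k\Big(\langle h_j,x\rangle-\frac1k\Big)_+^2.\tag{3.2}$$

For $q\ne0$, the LO oracle returns $w_s-\rho_sq/\|q\|$, where $s$ is the least minimizer of $\langle q,w_s\rangle-\rho_s\|q\|$. For $q=0$ it returns $w_1$.

Since $\rho_s\le1/(16\sqrt P)$ and $\|\sum_jh_j\|\le\sqrt P$, all $x,x'\in X$ satisfy

$$\|x-x'\|\le D_0,\qquad\sum_j\langle h_j,x-x'\rangle^2\le(\sqrt2+\tfrac18)^2\le4,\qquad\sum_j\langle h_j,x\rangle\ge\tfrac78.\tag{3.3}$$

The function $f$ satisfies (1.2) with $H=\kappa\sum_jh_jh_j^T$, so $C_f\le4\kappa\le C$. It vanishes at the average of the $w_s$, so $f^*=0$. Dilating the space by $D/D_0$ leaves the errors and $C_f$ unchanged. After this dilation, $H$ has rank at most $k$ and norm at most $L_k$, so the instance is admissible. We work in the undilated coordinates, where FO queries and points of $X$ have norm at most $1+RD_0\le3R\sqrt P$.

Next we run the method against simulated oracles whose answers depend only on $\xi_1,\dots,\xi_t$. The counter $t$ starts at $1$, and $\ell:=\lceil t/T\rceil$ denotes the current block.

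- An FO call is answered using the terms $j\le\ell$ of (3.2). Then $t$ becomes $\ell T$ in type A and $t+1$ in type B.
- At an LO call, $t$ becomes $t+1$ in type A and is unchanged in type B. The call is then answered using the first $t$ balls.

In type A, a new block is entered only by an LO call. Going from the start of one block to the start of the next takes either $T$ LO calls or at least one FO call. Hence $\ell\le1+\min\{Q,N+Q/T\}\le3m$. In type B, $\ell\le1+N\le3m$. In both cases $\ell\le k/4$ throughout.

Call a query or output $q$ *good* if $|\langle q,\xi_s\rangle|\le\delta\|q\|$ for all $s>t$, where $t$ is the counter when $q$ is chosen. Conditionally on the random seed and the vectors revealed so far, each such $\xi_s$ is uniform on the unit sphere of a subspace of dimension $n-t$. By Markov's inequality, all queries and the output are good except with probability at most

$$\frac{(N+Q+1)P}{\delta^2(n-P)}.$$

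We choose $n$ so that this is at most $1/4$, and assume from now on that they are all good.

We claim that the simulated answers are then the true ones. For $j>\ell$, the vector $h_j$ is a signed sum of at most $2T$ unrevealed vectors. So every FO query, and every feasible output, satisfies

$$|\langle h_j,x\rangle|\le2T\delta\cdot3R\sqrt P=\frac1{8k},\quad\forall j>\ell.\tag{3.4}$$

The omitted terms of (3.2) therefore vanish near $x$.

For an LO query $q\neq 0$, consecutive values of $-\rho_s\|q\|$ increase by $3\delta\|q\|$. In type A, the values $\langle q,w_s\rangle$ at unrevealed indices differ by at most $2\delta\|q\|$. So only the first unrevealed index can be a minimizer among them. In type B, $\langle q,w_s\rangle$ changes by at most $\delta\|q\|$ at each unrevealed index, so none of them is a minimizer. The claim follows by induction on the calls.

If the output $\bar x$ is feasible, then (3.3) and (3.4) give

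$$\sum_{j\le\ell}\Big(\langle h_j,\bar x\rangle-\frac1k\Big)\ge\frac78-\frac18-\frac14=\frac12.$$

By the Cauchy–Schwarz inequality, $f(\bar x)\ge\kappa/(8\ell)\ge\kappa/(2k)$. Averaging over $\xi$ yields a fixed instance on which, with probability at least $3/4$, the output is infeasible or obeys this bound.

For types A and B, respectively, $\kappa/(2k)$ is at least

$$\min\Big\{\frac C{96m},\frac{L_kD^2}{192Q}\Big\}\quad\text{and}\quad\min\Big\{\frac C{96m},\frac{L_kD^2}{4608m^2}\Big\},$$

where we used $T\le2Q/m$ in type A. If $N\le Q$, the larger of the two gives (3.1). If $N>Q$, then $1/m^2\le1/Q$ and type A suffices. ∎

**Remark 2.** For deterministic methods, (3.1) holds for a quadratic over a simplex, with unrestricted queries and $n=P+N+Q+1$. Take $\rho_s=0$ and $f(x)=\frac\kappa2\sum_j\langle h_j,x\rangle^2$. Choose each $\xi_s$, when it is revealed, orthogonal to all queries made so far. Choose the remaining ones orthogonal to the output as well. The simulated answers are again exact. A feasible output has value at least $\kappa/(2\ell)\ge2\kappa/k$, whereas $f^*=\kappa/(2k)$.

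## 4. The optimal trade-off between the two oracles.

Combining the preceding sections gives our main result.

**Theorem 4.1.** *Let $N,Q\ge1$ and $m=\min\{N,Q\}$.*

*a) If $\{L_i\}$ is $\vartheta$-regular, then, with constants depending only on $\vartheta$,*

$$\epsilon^*(N,Q)=\Theta\left(\min\left\{\frac Cm,\ \frac{L_mD^2}{m^2}+\frac{L_mD^2}Q\right\}\right).$$

*b) Let $\{L_i\}$ be arbitrary, $\epsilon>\epsilon^*(N,Q)$ and $\chi=1+\ln_+^2(L_1D^2/\epsilon)$. Then either the CndG method or the VMS method finds an $\epsilon$-solution with $\mathcal O(\chi N)$ FO calls and $\mathcal O(\chi Q)$ LO calls.*

*Proof.* The lower bound in part a) follows from Theorem 3.1 and $L_{12m}\ge\vartheta^{-4}L_m$. The CndG method attains error $\mathcal O(C/m)$.

For the other upper bound, let $K\ge1$ be the constant in Corollary 2.6. If $m<2K$, one CndG step has error at most $L_1D^2/2=\mathcal O(L_mD^2/m^2)$. Otherwise apply the corollary with

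$$k=\Big\lfloor\frac m{2K}\Big\rfloor,\qquad\epsilon=L_kD^2\max\Big\{\frac{4K^2}{m^2},\frac{2K}Q\Big\}.$$

This takes at most $m$ FO calls and $Q$ LO calls, and $L_k=\mathcal O(L_m)$ by regularity.

In part b), Theorem 3.1 implies that $C/\epsilon\le4800m$ or $L_{12m}D^2/\epsilon\le4800\min\{m^2,Q\}$. In the first case we use the CndG method. In the second we apply Theorem 2.5 with $\lambda=\max\{L_{12m},\epsilon/D^2\}$, for which $d_2(\lambda)\le12m\chi$. ∎

We now return to the questions of Section 1. In the next two corollaries, the conditions are necessary and sufficient up to absolute constant factors.

**Corollary 4.2.** *Consider the problems with an $L$-Lipschitz gradient and $C_f\le C$, where $\epsilon\le C\le LD^2$. Accuracy $\epsilon$ is attainable in all dimensions if and only if*

$$\min\{N,Q\}\gtrsim\frac C\epsilon,\qquad\text{or}\qquad N\gtrsim\sqrt{\frac{LD^2}\epsilon}\ \text{ and }\ Q\gtrsim\frac{LD^2}\epsilon.$$

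*Proof.* Apply Theorem 4.1.a) with $L_i\equiv L$. ∎

Thus a method that improves on the gradient bound of CndG by more than a fixed constant factor must pay the full LO bound of CGS. There is no intermediate choice.

**Corollary 4.3.** *Consider the problems satisfying (1.2) with $\operatorname{tr}H\le\Lambda$, and let $\epsilon\le\Lambda D^2$. Accuracy $\epsilon$ is attainable in all dimensions if and only if*

$$N\gtrsim\Big(\frac{\Lambda D^2}\epsilon\Big)^{1/3},\qquad Q\gtrsim\Big(\frac{\Lambda D^2}\epsilon\Big)^{1/2},\qquad NQ\gtrsim\frac{\Lambda D^2}\epsilon.$$

*Proof.* The trace bound implies the eigenvalue bounds $L_i=\Lambda/i$. Conversely, the hard instances of Theorem 3.1 for this sequence have rank at most $k$ and norm at most $\Lambda/k$, so they obey the trace bound. By Theorem 4.1.a) with $C=\infty$, the minimax error is $\Theta\big(\Lambda D^2(m^{-3}+(mQ)^{-1})\big)$. This is equivalent to the stated conditions. ∎

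The optimal FO complexity $\epsilon^{-1/3}$ and the optimal LO complexity $\epsilon^{-1/2}$ are therefore each attainable, but not together. Along the frontier, halving the number of gradients doubles the number of linear optimizations.

## 5. Concluding remarks.

We have determined the joint FO and LO complexity of smooth convex optimization in terms of the curvature constant and the spectrum of an unknown smoothness matrix. The characterization is tight up to constants for regular spectra, and up to a squared logarithm in the numbers of calls for all spectra. With $N\le Q$ gradients, the smoothness constant that governs both counts is $L_N$. The simultaneous optimality of CGS corresponds to the case in which this constant does not depend on $N$ and no better curvature bound is available.

Our results concern oracle calls. The auxiliary programs of the VMS method are much more expensive than an iteration of CGS, and we make no claim about practical running time. Unlike CGS, the method also evaluates $f$ outside $X$, although only within distance $3D$ of $x_0$.

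We do not know whether (1.3) is attainable with feasible queries alone. We also leave open whether it can be improved when $H$ is known, or by randomized queries whose distance from $X$ grows with the dimension.
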